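# A Short Proof that G-Invariant Subspaces Are Ordered by Invariance Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that must decide which symmetries to keep needs weights whose symmetries are known exactly. Mouli and Ribeiro (2021) obtain such weights by a recursive orthogonalization. Their main theorem says that every nonzero weight built for a set of groups is invariant to those groups and to no other candidate group. This work proves that theorem in one paragraph, after a two-line lemma. The proof rests on one observation: *a weight with a surplus symmetry is itself an input to an earlier step of the recursion, so it has already been projected away.* Finally, we recover their two theorems on counterfactual G-invariance by comparing one set with one orbit.

## 1 Introduction

Symmetry lets a learner make predictions about transformed inputs that it has never seen. However, the learner may have only a list of candidate groups, some of which affect the label. Mouli and Ribeiro (2021) address this by assigning a subspace of neuron weights to each subset of the list and penalizing the less invariant subspaces. Their architectures and their penalty rest on their Theorem 3, which we therefore take as their main theorem: each subspace has exactly the invariances assigned to it.

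For a single group this is easy to see. If the group swaps two coordinates, the weight $(1,1)$ ignores the swap and the orthogonal weight $(1,-1)$ detects it. With several groups the subspaces are defined recursively, and they need be neither orthogonal nor linearly independent. The original proof therefore begins by computing the space removed at each step, in a separate induction over sums of subspaces. It then treats invariance and non-invariance by two further arguments. *But do we need to compute what was removed?*

**Contributions.** We show that it is enough to follow a single weight. We record the set of groups that fix the weight, and feed the weight to the step of the recursion indexed by that set. This proves Theorem 3 at full strength, with no auxiliary identity between sums of subspaces. We also give brief proofs of Theorems 1 and 2, which relate group invariance (G-invariance) to its counterfactual version (CG-invariance). The three theorems keep their original numbers, and no outside result is used in any proof.

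## 2 Related Work

**Counterfactual invariance.** The causal model, the recursion and the three theorems are due to Mouli and Ribeiro (2021). Theirs is the only earlier proof of Theorem 3 that we know of. Mouli and Ribeiro (2022) go on to study symmetries given by equivalence relations. Veitch et al. (2021) describe counterfactually invariant functions through the collection of potential outcomes of the input, and Definition 1 below takes the same view.

**Invariant linear layers.** Averaging over a group is the classical Reynolds operator (Mumford et al., 1994), and Lemma 1 is the standard description of its fixed vectors. Finzi et al. (2021) compute invariant and equivariant weights from generators of a group. Kim et al. (2023) handle several groups by penalizing the distance to each invariant subspace. These methods do not use the recursion studied here.

**Decompositions indexed by a partial order.** Removing from a subspace the contribution of smaller subspaces is familiar from the analysis of variance in orthogonal designs (Tjur, 1984). Sergeant-Perthuis (2019; 2021) characterizes the families of subspaces that admit a direct or orthogonal decomposition of this kind. Those results need compatibility conditions that Theorem 3 does not assume. Sorting vectors by the transformations that fix them, as our proof does, is a standard device for group actions (e.g., Golubitsky et al., 1988).

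## 3 Groups and Counterfactual Inputs

We recall the setting of Mouli and Ribeiro (2021), leaving out the label, which does not appear in the theorems.

### 3.1 Candidate groups

Inputs are vectors in $V=\mathbb R^n$. Let $\mathcal G_1,\dots,\mathcal G_m$ be finite groups of invertible $n\times n$ matrices, and write $[m]=\{1,\dots,m\}$. For $M\subseteq[m]$, the group $\mathcal G_M$ consists of all finite products of elements of the groups $\mathcal G_i$ with $i\in M$. The matrices need not be orthogonal, and $\mathcal G_M$ need not be finite.

A function $f$ on $V$ is *$\mathcal G$-invariant* if $f(Tx)=f(x)$ for all $T\in\mathcal G$ and $x\in V$.

### 3.2 The data generation process

Fix disjoint sets $\mathcal I,\mathcal D\subseteq[m]$. A background variable $U_{\mathcal D}$ selects a finite sequence $D_1,\dots,D_a$ in $\mathcal G_{\mathcal D}$, and a background variable $U_{\mathcal I}$ selects a finite sequence in $\mathcal G_{\mathcal I}$. The two sequences are interleaved and applied to a hidden input:

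$$X=H_0D_1H_1\cdots D_aH_a\,X^{\text{(hid)}},\qquad H_0,\dots,H_a\in\mathcal G_{\mathcal I}.\tag{1}$$

Every interleaving takes this form once we insert identities and merge adjacent factors from $\mathcal G_{\mathcal I}$.

The counterfactual input $X_{U_{\mathcal I}\leftarrow\widetilde U_{\mathcal I}}$ keeps $X^{\text{(hid)}}$ and $U_{\mathcal D}$, but lets another variable $\widetilde U_{\mathcal I}$ select the $H_k$. The model allows $\widetilde U_{\mathcal I}$ to select any sequence.

**Definition 1 (Counterfactual set).** For a realization of $X^{\text{(hid)}}$ and $U_{\mathcal D}$, the set of all counterfactual inputs is

$$\mathcal C=\mathcal G_{\mathcal I}D_1\mathcal G_{\mathcal I}\cdots D_a\mathcal G_{\mathcal I}\,X^{\text{(hid)}}.$$

### 3.3 Invariant representations

**Definition 2 (G-inv and CG-inv).** For a representation $\Gamma:V\to\mathbb R^d$, consider the following conditions, each imposed on every realization of the model:

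- **G-inv:** $\Gamma(X)=\Gamma(TX)$ for every $T\in\mathcal G_{\mathcal I}$.
- **CG-inv:** $\Gamma(X)=\Gamma(X_{U_{\mathcal I}\leftarrow\widetilde U_{\mathcal I}})$ for every $\widetilde U_{\mathcal I}$.

## 4 From CG-invariances to Exactly Invariant Weights

The first two theorems explain when ordinary invariance is enough for counterfactual extrapolation.

**Theorem 1 (CG-invariance is strictly stronger).** *CG-inv implies G-inv. The converse fails in general.*

**Theorem 2.** *The two conditions are equivalent whenever $\mathcal G_{\mathcal I}$ is normal in $\mathcal G_{\mathcal D\cup\mathcal I}$.*

Both follow from comparing $\mathcal C$ with the orbit $\mathcal G_{\mathcal I}X$ (Appendix A.1). The set always contains the orbit, and normality makes them equal.

### 4.1 Subspaces with prescribed invariances

The learner does not know $\mathcal I$, so it prepares weights for every $M\subseteq[m]$. Write $\gamma(x;w,b)=w^\top x+b$. The Reynolds operator of $\mathcal G_i$ and its left 1-eigenspace are

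$$\overline T_i=\frac1{|\mathcal G_i|}\sum_{T\in\mathcal G_i}T,\qquad \mathcal W_i=\{w\in V: w^\top\overline T_i=w^\top\}.$$

**Lemma 1.** *The map $\gamma(\cdot\,;w,b)$ is $\mathcal G_i$-invariant if and only if $w\in\mathcal W_i$.*

The construction of Mouli and Ribeiro runs from larger index sets to smaller ones. For $M\subseteq[m]$, put

$$\widetilde{\mathcal B}_M=\bigcap_{i\in M}\mathcal W_i,\qquad
\mathcal B_{\supsetneq M}=\sum_{N\supsetneq M}\mathcal B_N,\qquad
\mathcal B_M=\{v-P_Mv: v\in\widetilde{\mathcal B}_M\},\tag{2}$$

where $P_M$ is the orthogonal projection onto $\mathcal B_{\supsetneq M}$. An empty sum is $\{0\}$ and an empty intersection is $V$.

In their notation, $\mathcal B_M=\operatorname{orth}_{\mathcal B_{\supsetneq M}}(\widetilde{\mathcal B}_M)$. They write the sum as $\bigoplus$, and their proof uses it to mean the span of the summands. We write $\sum$ because the summands can be dependent (Appendix B).

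**Theorem 3 (The subspaces are ordered by invariance strength).** *Let $M\subseteq[m]$, $w\in\mathcal B_M\setminus\{0\}$ and $b\in\mathbb R$. Then $\gamma(\cdot\,;w,b)$ is $\mathcal G_M$-invariant, and there is no $j\in[m]\setminus M$ for which it is $\mathcal G_j$-invariant.*

The proof in Appendix A.2 looks at the set $J$ of indices of all the groups that fix $w$. If $J$ were larger than $M$, then step $J$ of the recursion would split $w$ into two pieces, and step $M$ removes both.

It follows that the subspaces also account for every invariant weight.

**Corollary 1.** *For every $M\subseteq[m]$,*

$$\widetilde{\mathcal B}_M=\sum_{N\supseteq M}\mathcal B_N
\qquad\text{and}\qquad
\mathcal B_M=\widetilde{\mathcal B}_M\cap(\mathcal B_{\supsetneq M})^\perp.$$

With $M=\emptyset$, the first formula says that the subspaces span $V$. The second shows that the recursion produces the same subspaces if $\operatorname{orth}_{\mathcal A_1}(\mathcal A_2)$ is read as $\mathcal A_2\cap\mathcal A_1^\perp$.

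### 4.2 Comparing the two proofs

The central step of the original proof is the identity

$$\sum_{N\supsetneq M}\mathcal B_N=\sum_{N\supsetneq M}\widetilde{\mathcal B}_N.\tag{3}$$

It is proved there by its own induction, through a chain of six equalities that regroups the sum over the immediate supersets of $M$. The two halves of the theorem are then derived from it separately.

Our proof does not use (3), which can be read off afterwards from Corollary 1. One maximal counterexample handles both halves. We share with the original the elementary fact that a vector is its projection plus its residual. The saving comes from applying that fact to the offending weight itself, at the index set of its own symmetries.

*Practical aspects.* The proof uses only that $P_M$ is a linear projection with image $\mathcal B_{\supsetneq M}$. Theorem 3 therefore also holds when (2) is run with oblique projections, such as those given by Gaussian elimination.

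## 5 Conclusion

This work gave a short, self-contained proof that the subspaces of Mouli and Ribeiro have exactly their prescribed invariances. The groups enter only through one averaging step, and the rest of the argument applies to any finite family of subspaces. Their two counterfactual theorems reduce to asking whether the counterfactual set is a single orbit.

---

# Supplementary Material

## A Proofs

### A.1 Proofs of Theorems 1 and 2

Fix a realization. By (1), $X\in\mathcal C$. Thus CG-inv says that $\Gamma$ is constant on $\mathcal C$, while G-inv says that $\Gamma$ is constant on $\mathcal G_{\mathcal I}X$.

**Theorem 1.** *CG-inv implies G-inv. The converse fails in general.*

*Proof.* The implication holds because $\mathcal G_{\mathcal I}X\subseteq\mathcal G_{\mathcal I}\mathcal C=\mathcal C$.

To refute the converse, we use a two-coordinate analogue of the original image example. On $\mathbb R^2$, let $\mathcal G_{\mathcal I}$ be generated by $F(x_1,x_2)=(-x_1,x_2)$, and let $\mathcal G_{\mathcal D}$ be generated by $S(x_1,x_2)=(x_2,x_1)$. Take $X^{\text{(hid)}}=(1,0)$ and $X=SX^{\text{(hid)}}=(0,1)$. The representation $\Gamma(x)=x_2$ is $\mathcal G_{\mathcal I}$-invariant. Yet it equals $1$ at $X$ and $-1$ at the counterfactual input $SFX^{\text{(hid)}}=(0,-1)$. ∎

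**Theorem 2.** *The two conditions are equivalent whenever $\mathcal G_{\mathcal I}$ is normal in $\mathcal G_{\mathcal D\cup\mathcal I}$.*

*Proof.* We apply the commutation step of the original proof to whole sets. Normality gives $D_k\mathcal G_{\mathcal I}=\mathcal G_{\mathcal I}D_k$ for each $k$, so $\mathcal C=\mathcal G_{\mathcal I}D_1\cdots D_aX^{\text{(hid)}}$. This is a single $\mathcal G_{\mathcal I}$-orbit and it contains $X$. Hence $\mathcal C=\mathcal G_{\mathcal I}X$. ∎

### A.2 Proofs of Lemma 1, Theorem 3 and Corollary 1

**Lemma 1.** *The map $\gamma(\cdot\,;w,b)$ is $\mathcal G_i$-invariant if and only if $w\in\mathcal W_i$.*

*Proof.* Invariance means that $w^\top T=w^\top$ for all $T\in\mathcal G_i$, and averaging these equations gives $w\in\mathcal W_i$. Conversely, right multiplication by $T\in\mathcal G_i$ permutes $\mathcal G_i$, so $w\in\mathcal W_i$ gives $w^\top T=w^\top\overline T_iT=w^\top\overline T_i=w^\top$. ∎

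**Theorem 3.** *Let $M\subseteq[m]$, $w\in\mathcal B_M\setminus\{0\}$ and $b\in\mathbb R$. Then $\gamma(\cdot\,;w,b)$ is $\mathcal G_M$-invariant, and there is no $j\in[m]\setminus M$ for which it is $\mathcal G_j$-invariant.*

*Proof.* Let $J=\{i:w\in\mathcal W_i\}$. Invariance passes to products of transformations, so by Lemma 1 it suffices to show that $J=M$. Suppose that $(M,w)$ is a counterexample to this equality with $M$ maximal, and write $w=v-P_Mv$ with $v\in\widetilde{\mathcal B}_M$. By maximality, every $\mathcal B_N$ with $N\supsetneq M$ lies in $\widetilde{\mathcal B}_N\subseteq\widetilde{\mathcal B}_M$. Hence $P_Mv$, and with it $w$, lies in $\widetilde{\mathcal B}_M$, so $J\supsetneq M$. Now $w\in\widetilde{\mathcal B}_J$ is an input to step $J$ of (2), and therefore

$$w=(w-P_Jw)+P_Jw\ \in\ \mathcal B_J+\mathcal B_{\supsetneq J}\ \subseteq\ \mathcal B_{\supsetneq M}.$$

Thus $w=P_Mw=P_M(v-P_Mv)=0$, a contradiction. ∎

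**Corollary 1.** *For every $M\subseteq[m]$, we have $\widetilde{\mathcal B}_M=\sum_{N\supseteq M}\mathcal B_N$ and $\mathcal B_M=\widetilde{\mathcal B}_M\cap(\mathcal B_{\supsetneq M})^\perp$.*

*Proof.* Theorem 3 and Lemma 1 give $\mathcal B_N\subseteq\widetilde{\mathcal B}_M$ for all $N\supseteq M$. Conversely, each $v\in\widetilde{\mathcal B}_M$ equals $(v-P_Mv)+P_Mv$. Hence $\widetilde{\mathcal B}_M=\mathcal B_M+\mathcal B_{\supsetneq M}$, which is the first formula. The two summands are orthogonal by (2), which gives the second. ∎

## B Example construction for sequences of length three

Let $V=\mathbb R^3$, and let $\mathcal G_{12},\mathcal G_{13},\mathcal G_{23}$ be generated by the three swaps of coordinates. Then $\mathcal W_{ij}=\{w:w_i=w_j\}$, and (2) gives the following subspaces.

| $M$ | $\widetilde{\mathcal B}_M$ | $\mathcal B_M$ |
|---|---|---|
| all three groups | $\operatorname{span}(1,1,1)$ | $\operatorname{span}(1,1,1)$ |
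| any two groups | $\operatorname{span}(1,1,1)$ | $\{0\}$ |
| $\{12\}$ | $\{w_1=w_2\}$ | $\operatorname{span}(1,1,-2)$ |
| $\{13\}$ | $\{w_1=w_3\}$ | $\operatorname{span}(1,-2,1)$ |
| $\{23\}$ | $\{w_2=w_3\}$ | $\operatorname{span}(-2,1,1)$ |
| $\emptyset$ | $\mathbb R^3$ | $\{0\}$ |

Each nonzero weight in the last column is fixed by exactly the swaps in $M$, as Theorem 3 asserts. The three vectors listed for the singletons add up to zero, so the sum in (2) need not be direct. None of the proofs above assumes that it is.
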